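\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\nil}{\mathit{nil}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Fuel}{\mathit{Fuel}}
\newcommand{\Waste}{\mathit{Waste}}
\newcommand{\Scr}{\mathit{Scratch}}
\newcommand{\cmd}[1]{\textsf{#1}}

\title{Non-Termination without Short Loops\\ in Random Tree-Rearranging Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loop checks predict non-termination by looking for a stretch of a derivation that can be repeated. We show that, in a simple model of random logic programs, non-termination sets in while no short stretch can be repeated. The programs are deterministic. They have $n$ predicate symbols of fixed arity $k$, $n$ binary function symbols, and about $n^{1+\delta}$ clauses, where $0<\delta<1$ is fixed. Each clause takes one tree node apart and builds one, and it never copies or discards a subterm. The following holds with probability tending to one. If $\delta<1/(8k+24)$, every ground query terminates in linear time. If $\delta\geq K/k$, for an absolute constant $K$, every predicate has a non-terminating ground query, and termination of ground queries is PSPACE-complete for the sampled program. Yet, for every $\delta<1$, each subprogram with at most $n^{1-\delta}/41$ clauses terminates for all ground queries, and the whole program terminates for all ground queries with at most $(1-\delta)n^{1-\delta}/50$ nodes. The infinite derivations are steered by their input, and they rebuild that input in bulk from their own output.
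\end{abstract}

\section{Introduction}

No algorithm decides whether a logic program terminates, so analyzers search for evidence. Evidence of non-termination is usually a loop, that is, a piece of a derivation that can be repeated forever \cite{BAK91,PM06}. Shen, De Schreye and Voets \cite{SDV09} turned the search for loops into a predictor for moded queries. Their algorithm follows a symbolic derivation until it has met a small number of similar goals. It reports non-termination if one of the repetitions consumes no input, and predicts termination if this never happens. With repetition number three and pruning of variants, it was right on all 296 benchmark programs on which it finished.

Undecidability guarantees that some programs fail to terminate for reasons that no short derivation reveals. But such programs are normally built on purpose. This leaves a basic question about prediction: is the non-termination of a \emph{typical} program caused by a short loop? Results on typical objects in neighboring fields suggest that local explanations suffice. Almost all Turing machines with a one-way tape reveal their fate within a few steps \cite{HM06}, and the emptiness of a random shift of finite type is governed by its small periodic orbits \cite{MP16}.

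We show that the answer is no, in a setting that seems to favor termination as strongly as possible. Our programs rearrange binary trees. A clause reads the function symbol at the root of its first argument, destroys that node, and builds one new node with a random function symbol. Nothing is copied. There are $n$ predicate symbols of arity $k$ and $n$ function symbols, and each of the $n^2$ possible heads receives a clause with probability $n^{\delta-1}$. So a step that meets a head for the first time almost always fails. A query can steer the derivation through existing clauses, but each node it uses for steering is destroyed. There are roughly $(4n)^N$ queries with $N$ nodes, which suggests that none of them survives much longer than $N/(1-\delta)$ steps.

For fixed $k\geq2$ and $0<\delta<1$, we prove that the following statements hold with probability tending to one.
\begin{enumerate}
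\item Every infinite derivation for a ground query uses $\Omega(n^{1-\delta})$ different clauses and starts from a query with $\Omega(n^{1-\delta})$ nodes (Theorem~\ref{th-small}). When all arguments are inputs, the predictor of \cite{SDV09} cannot report non-termination before it reaches depth $\Omega(n^{1-\delta})$, whatever its repetition number (Corollary~\ref{cor-lp}).
\item If $\delta<1/(8k+24)$, every ground query terminates in linear time (Theorem~\ref{th-sparse}).
\item If $\delta\geq K/k$, where $K$ is an absolute constant, every predicate has a non-terminating ground query. Moreover, termination of ground queries is PSPACE-complete for the one sampled program (Theorem~\ref{th-main}). This is the highest complexity possible for a program that preserves the size of goals.
\end{enumerate}
Thus, for large $k$, termination is lost at $n^{1+\Theta(1/k)}$ clauses. For all exponents from there up to $2$, almost every program can simulate any space-bounded computation, while testing it on small queries or examining its small subprograms shows only termination.

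The main step is a conversion theorem (Theorem~\ref{th-convert}). A cycle of clauses, run many times, consumes several periodic lists and produces several others. We have little control over what a single cycle produces. We prove that suitable combinations of cycles convert any periodic list into any other of the same period length, with all by-products cancelling. Moving the lists from one cycle to the next has to be steered, and steering destroys input. However, a list is moved as a single subterm, so this cost does not depend on its length. If the lists are long enough, the cycles rebuild all the input that the steering destroys.

Section~\ref{pre} defines the model. Section~\ref{sec-term} proves the termination results. Section~\ref{sec-convert} proves the conversion theorem, and Section~\ref{sec-main} uses it to build infinite derivations. Section~\ref{related} discusses related work, and Section~\ref{concl} concludes.

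\section{Preliminaries}
\label{pre}

We use the standard notions of logic programming \cite{Ld87}. Fix an integer $k\geq2$. The signature has $n$ predicate symbols of arity $k$, $n$ binary function symbols, and one constant $\nil$. An occurrence of a binary function symbol is called a \emph{cell}. The \emph{size} of a ground query is its number of cells. As in \cite{SDV09}, a program terminates for the moded query $p(\mathcal I_1,\ldots,\mathcal I_k)$ if it terminates for all ground queries with predicate $p$.

\begin{definition}
A \emph{rearranging clause} has the form
\[
p(f(X_0,X_1),X_2,\ldots,X_k)\leftarrow q(T_1,\ldots,T_k),
\]
where one $T_i$ is $g(X,X')$ for variables $X,X'$, the other $T_i$ are variables, and each of $X_0,\ldots,X_k$ occurs exactly once in the body. The clause \emph{reads} $f$, \emph{writes} $g$, and leads from $p$ to $q$. Its \emph{head} is the pair $(p,f)$. Its \emph{shape} is what remains when $p,f,q,g$ are erased. There are $s=k(k+1)!$ shapes. A \emph{rearranging program} is a set of such clauses with distinct heads.
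\end{definition}

\begin{example}
If $f$ is the list constructor, the recursive clause of list reversal,
\[
\mathit{rev}(f(X,Y),Z)\leftarrow \mathit{rev}(Y,f(X,Z)),
\]
is a rearranging clause.
\end{example}

At most one clause applies to a ground goal, so a ground query has a unique maximal derivation. Each step \emph{opens} one cell and \emph{builds} one, so all goals of the derivation have the same size. We leave out facts, since they do not affect the existence of an infinite derivation.

\begin{definition}
Fix $0<\delta<1$. In the \emph{random program} $P=P(n,k,\delta)$, each head $(p,f)$ independently receives one clause with probability $n^{\delta-1}$, and none otherwise. The symbols $q,g$ and the shape of that clause are chosen uniformly and independently.
\end{definition}

The expected number of clauses is $n^{1+\delta}$. A given clause belongs to $P$ with probability
\[
\pi=n^{\delta-3}/s,
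\]
and a given set of $j$ clauses is contained in $P$ with probability at most $\pi^j$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$, with $k$ and $\delta$ fixed. Constants in asymptotic notation for functions of $n$ may depend on $k$ and $\delta$.

\section{Termination of Small Subprograms and Sparse Programs}
\label{sec-term}

We first show that non-termination, if present, has no small witness.

\begin{theorem}
\label{th-small}
Let $k\geq2$ and $0<\delta<1$. W.h.p.:
\begin{enumerate}
\item[(i)] every subprogram of $P$ with at most $n^{1-\delta}/41$ clauses terminates for all ground queries;
\item[(ii)] $P$ terminates for all ground queries of size at most $(1-\delta)n^{1-\delta}/50$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $j_0=\lfloor n^{1-\delta}/41\rfloor$. An infinite derivation for a ground query repeats a goal. Let $C$ be the set of clauses applied between two occurrences of that goal, and let $j=|C|$. Every body predicate of $C$ is also a head predicate of $C$. Every symbol written by $C$ is also read by $C$, because the multiset of symbols in the goal is restored. So $C$ mentions at most $j$ predicate symbols and at most $j$ function symbols. The expected number of such sets in $P$ is at most
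\[
\binom nj^{2}\binom{sj^4}{j}\pi^j\leq\bigl(e^3jn^{\delta-1}\bigr)^j .
\]
For $j\leq j_0$ the base is below $1/2$. The sum over $1\leq j\leq j_0$ is therefore at most $\sum_j e^3jn^{\delta-1}2^{1-j}=o(1)$. This proves (i).

Now fix a ground query, and reveal the clause of each head when the derivation first needs it. The derivation uses $j_0$ different clauses with probability at most $n^{-(1-\delta)j_0}$. For $N=(1-\delta)n^{1-\delta}/50$, there are at most $2^{k+1}n(4n)^N=n^{(1+o(1))N}$ queries of size at most $N$. So w.h.p.\ each of them uses fewer than $j_0$ clauses, and (ii) follows from (i).
\end{proof}

We recall when the algorithm of \cite{SDV09} returns \emph{predicted-non-terminating}. It must have built a derivation for the moded query that contains goals $G$ and later $G'$ with two properties. First, the symbol string of $G$, in which all variables are replaced by one letter, is a subsequence of that of $G'$. Second, the term-size decrease test fails: no input variable is bound between $G$ and $G'$ to a compound term having a variable that occurs in $G'$.

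\begin{corollary}
\label{cor-lp}
W.h.p., for every query $p(\mathcal I_1,\ldots,\mathcal I_k)$ and every repetition number, the algorithm of \cite{SDV09} can return \emph{predicted-non-terminating} for $P$ only after building a derivation of more than $n^{1-\delta}/41$ steps.
\end{corollary}

\begin{proof}
All variables in the goals are input variables, and a variable stays in the goal until it is bound to a term $f(Y,Y')$. If any such binding occurred between $G$ and $G'$, the last one would contradict the second property. So none occurs, and $G$ and $G'$ have equally long symbol strings. By the first property the strings are equal. Replacing all variables by $\nil$ gives a ground derivation from a goal to itself. Now apply Theorem~\ref{th-small}(i).
\end{proof}

When $\delta$ is small compared with $1/k$, large queries terminate too.

\begin{theorem}
\label{th-sparse}
If $\delta<1/(8k+24)$, then w.h.p.\ every ground query of size $N\geq1$ has a maximal derivation of fewer than $8N$ steps.
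\end{theorem}

\begin{proof}
Let $\Gamma$ be the multigraph that joins each clause of $P$ by four edges to its symbols $p,f,q,g$. Suppose a connected subgraph of $\Gamma$ has $c$ clauses, $v$ symbols and two independent cycles. It has at least $c+v+1$ edges, so its clauses mention at most $v+4c-(c+v+1)=3c-1$ symbols. The expected number of such sets of clauses is $O(n^{3c-1}\pi^c)=O(n^{\delta c-1})$. Hence w.h.p.\ no such subgraph has $c\leq8(k+3)$.

Assume this, and suppose that a query of size $N$ runs for $T=8N$ steps. Form a multigraph $H$ on these steps. A \emph{time edge} joins consecutive steps. A \emph{data edge} joins the step that builds a cell to the step that opens it. There are at least $T-N$ data edges.

Consider a cell $z$ built at step $i$ and opened at step $i'$. We follow $z$ from $i$ to $i'$. If, after the current step, $z$ is the root of an argument, we take the next time edge. Otherwise $z$ is a child of the cell just built, and we take the data edge of that cell, which leads to the step that releases $z$. This gives an increasing path from $i$ to $i'$ that starts with a time edge. With the data edge of $z$, it forms a cycle $C_z$ having at least two vertices. Different cells give different cycles, because the first vertex of $C_z$ determines $z$.

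A time edge lies on at most $k$ of these cycles. A data edge lies on at most three, namely those of its cell and of the two children. So the total length of the cycles is at most $(k+3)T$, and fewer than $T/4$ of them are longer than $4(k+3)$. More than $5T/8$ cycles remain, so two of them share a vertex. Their union $H'$ is connected, has at most $8(k+3)$ vertices, and has two independent cycles.

Subdivide every edge of $H'$. Map each step to its clause, the midpoint of each time edge to the predicate of the intermediate goal, and the midpoint of each data edge to the symbol of its cell. This map into $\Gamma$ is injective on the edges at each vertex. Such a map is injective on fundamental groups \cite{St83}. Since a free group of rank two is not a subgroup of $\mathbb Z$, the image of $H'$ has two independent cycles. This is a contradiction.
\end{proof}

\section{Converting Periodic Lists by Cycles of Clauses}
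\label{sec-convert}

From now on, put
\[
\ell=2\lceil4/\delta\rceil,\qquad a=2\ell+3,\qquad h=\lceil n^{1-\delta/4}\rceil,
\]
and assume $k\geq2a$. Fix a set $\Sigma$ of $h$ function symbols. A \emph{$\Sigma$-clause} is a clause of $P$ that reads and writes symbols of $\Sigma$. A \emph{path} is a sequence of $\Sigma$-clauses in which each body predicate is the next head predicate.

\begin{lemma}
\label{lem-connect}
W.h.p.:
\begin{enumerate}
\item[(i)] for all predicates $p,q$ and every sequence of $\ell$ shapes, some path from $p$ to $q$ has these shapes;
\item[(ii)] for every shape and every $f\in\Sigma$, some $\Sigma$-clause of that shape reads $f$, and some $\Sigma$-clause of that shape writes $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a shape, and consider the $\Sigma$-clauses of that shape. For sets $S,S'$ of predicates, the probability that none leads from $S$ to $S'$ is at most
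\[
\exp(-|S||S'|h^2\pi)\leq\exp(-|S||S'|n^{\delta/2-1}/s).
\]
Suppose a set $S$ of size $x\geq1$ has at most $\min(xn^{\delta/4},n/2)$ successors. They lie in a set $U$ of size $\lfloor\min(xn^{\delta/4},n/2)\rfloor$, and no clause leads from $S$ to the complement of $U$. There are at most $n^{x+xn^{\delta/4}}$ pairs $(S,U)$, and each has probability at most $\exp(-xn^{\delta/2}/2s)$. The sum over $x$ and over shapes tends to $0$. The same estimate applies to predecessors.

Consequently, the first $\ell/2$ given shapes lead from $p$ to more than $n/2$ predicates, and the last $\ell/2$ lead to $q$ from more than $n/2$ predicates. The two sets meet, which proves (i).

Each of the $2sh$ requirements in (ii) fails with probability at most $\exp(-n^2h\pi)\leq\exp(-n^{3\delta/4}/s)$.
\end{proof}

In particular, every predicate has a $\Sigma$-clause of every shape.

We give names to the $k$ arguments of a goal and call them \emph{registers}. An \emph{order} says which register occupies which argument position. An \emph{operation} opens the root cell of one register, builds a cell from two of the resulting $k+1$ terms, and assigns the $k$ terms so obtained to the registers in some way. A shape may permute the arguments freely. Hence every sequence of operations is performed by some sequence of shapes. We may prescribe the final order, and also the initial order as long as it begins with the register that is opened first. A derivation follows a path whenever it starts at the right predicate and the cells it opens carry the symbols that the path reads.

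For a word $u=f_1\cdots f_r$ over $\Sigma$ and a term $E$, let $u\cdot E$ be the \emph{list}
\[
f_1(\nil,f_2(\nil,\ldots f_r(\nil,E)\ldots)).
\]
A \emph{transfer} from one register to another is the operation that turns their contents $f(X,Y)$ and $Z$ into $Y$ and $g(X,Z)$.

We single out $2a$ registers $\In_1,\ldots,\In_a,\Out_1,\ldots,\Out_a$, called \emph{ports}, and fix a \emph{standard order} that begins with $\In_1$.

\begin{definition}
A \emph{reaction at $p$} is a nonempty path from $p$ to $p$ that starts and ends in the standard order and performs only transfers from input ports to output ports. It removes a word $u_i$ from the front of $\In_i$ and puts a word $v_i$ in front of $\Out_i$, for $1\leq i\leq a$. The nonempty $u_i$ are its \emph{inputs} and the nonempty $v_i$ are its \emph{outputs}. Its \emph{balance} is the vector
\[
\sum_i[v_i]-\sum_i[u_i]
\]
in the rational vector space with one basis vector $[w]$ for each nonempty word $w$ over $\Sigma$. The empty word contributes $0$.
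\end{definition}

The word $u_1$ is never empty. Running a reaction for $m$ \emph{laps} removes $u_i^m$ from $\In_i$ and puts $v_i^m$ in front of $\Out_i$. Define the \emph{weight} of $\sum_w c_w[w]$ as $\sum_w c_w|w|$. Every balance has weight $0$. We will show that this is the only restriction on what reactions can achieve together.

We need the $\varepsilon$-net theorem in the following form \cite{BEHW89}. Let a family of subsets of a finite probability space have VC dimension at most $x$, and draw $M\geq\max(x,8/\varepsilon)$ independent points. The probability that some member of measure greater than $\varepsilon$ contains none of the points is at most $2(2eM/x)^x2^{-\varepsilon M/2}$.

\begin{lemma}
\label{lem-letters}
W.h.p., every vector of weight $0$ that involves only one-letter words is a nonnegative rational combination of balances of reactions.
\end{lemma}

\begin{proof}
Fix $\ell$ shapes that start and end in the standard order, the $i$th of which transfers from $\In_i$ to $\Out_i$. Split the predicates into $\ell$ nearly equal classes. A \emph{candidate} is a closed path with these shapes whose $i$th clause has its head predicate in the $i$th class. It is a reaction with one-letter inputs and outputs.

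We first find many candidates on disjoint sets of predicates. Define $d$ by $d^\ell=n^{1-\delta/8}$, so that $1\leq d\leq n^{\delta/8}$. The expected number of $\Sigma$-clauses with a given shape and given predicates is $h^2\pi\geq n^{\delta/2-1}/s$. For large $n$, we can retain each $\Sigma$-clause independently so that this expectation drops to $d/n$. Let $X$ be the number of retained candidates, and let $Y$ be the number of ordered pairs of distinct retained candidates that share a predicate. Then $\mathbb EX=\Theta(n^{1-\delta/8})$. The union of a pair counted by $Y$ has more clauses than predicates, so
\[
\mathbb EY=O(d^{2\ell}/n)=O(n^{1-\delta/4}).
\]
Candidates on disjoint sets of predicates appear independently, so $\operatorname{Var}X\leq\mathbb EX+\mathbb EY$. By the inequalities of Chebyshev and Markov, w.h.p.\ $X-Y\geq M$, where $M=\lceil n^{1-\delta/6}\rceil$. So there are $M$ candidates with pairwise disjoint sets of predicates.

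We can choose them without looking at function symbols. List the retained clauses of each predicate in random order, and reveal only their shapes and body predicates. Given this information, the symbols read and written by a listed clause are uniform on $\Sigma^2$, independently for different predicates. The chosen candidates use at most one clause of each predicate. Hence their balances $b_1,\ldots,b_M$ are independent copies of
\[
b=\sum_{i=1}^{\ell}\bigl([g_i]-[f_i]\bigr),
\]
where all $f_i$ and $g_i$ are independent and uniform on $\Sigma$.

We claim that w.h.p.\ every nonconstant function $\varphi:\Sigma\to\mathbb R$ satisfies $\langle\varphi,b_j\rangle>0$ for some $j$. Adding a constant to $\varphi$ changes none of these products, so we may assume that $0$ is a most frequent value of $\varphi$. Let its support be $S$, of size $x\geq1$. Then $\varphi$ takes each value at most $h-x$ times. Conditioning on all symbols except $g_1$ gives $\Pr(\langle\varphi,b\rangle\neq0)\geq x/h$. Since $b$ and $-b$ have the same distribution,
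\[
\Pr(\langle\varphi,b\rangle>0)\geq x/2h .
\]
For fixed $S$, the sets $\{b:\langle\varphi,b\rangle>0\}$ are homogeneous halfspaces in $x$ coordinates, so their VC dimension is at most $x$. Apply the $\varepsilon$-net theorem with $\varepsilon=x/3h$, and sum over $S$. The claim fails with probability at most
\[
\sum_{x\geq1}2\,(2eMh)^x\,2^{-xM/6h}.
\]
This tends to $0$, because $M/h=\Omega(n^{\delta/12})$.

Finally, let $y$ be a vector as in the statement. If $y$ is not a nonnegative rational combination of the $b_j$, Farkas' lemma gives $\varphi$ with $\langle\varphi,y\rangle>0$ and $\langle\varphi,b_j\rangle\leq0$ for all $j$. Since $y$ has weight $0$, the function $\varphi$ is not constant. This contradicts the claim.
\end{proof}

\begin{theorem}
\label{th-convert}
Let $k\geq2a$. W.h.p., every vector of weight $0$ is a nonnegative rational combination of balances of reactions.
\end{theorem}

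\begin{proof}
Assume the conclusions of Lemmas~\ref{lem-connect} and~\ref{lem-letters}. We use induction on the length $D$ of the longest word in the vector. The case $D=1$ is Lemma~\ref{lem-letters}.

Let $|w|=D\geq2$. We plan a cycle of $D(\ell+1)$ transfers, made of $D$ \emph{special} transfers, each followed by $\ell$ ordinary ones. The first transfer takes its cell from $\In_1$. The special transfers, and no others, put their cells on $\Out_1$. We choose the remaining ports so that each port other than $\Out_1$ is used at most $D-1$ times. This is possible because
\[
(a-1)(D-1)=2(\ell+1)(D-1)\geq D(\ell+1).
\]
Fix shapes for this plan. By Lemma~\ref{lem-connect}(ii), there are clauses for the special transfers that write the letters of $w$ from last to first. By Lemma~\ref{lem-connect}(i), they can be joined cyclically by paths with the planned shapes. The result is a reaction whose balance is $[w]$ plus a combination of shorter words.

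Next, let the special transfers, and no others, take their cells from $\In_1$, and let them read the letters of $w$. Use every other port at most $D-1$ times. The same argument gives a reaction whose balance is $-[w]$ plus a combination of shorter words.

Subtracting nonnegative multiples of these balances removes all words of length $D$ from the given vector. The remainder has weight $0$, and the induction hypothesis applies.
\end{proof}

\section{A Derivation That Rebuilds Its Input}
\label{sec-main}

Throughout this section, $P$ satisfies the conclusions of Lemma~\ref{lem-connect} and Theorem~\ref{th-convert}. We describe a fixed controller that moves lists around, show that $P$ simulates it at the cost of consuming certain lists, and then program the controller to replace those lists.

\subsection{A controller}

The controller has finitely many states and its own finite alphabet of cell symbols. Its state determines which register it opens. An \emph{instruction} is a pair $(x,\alpha)$ of a state and a symbol. It is either undefined, in which case the controller stops, or it determines an operation, the symbol of the new cell, and the next state. There is one additional state \emph{call}. There the controller is suspended, and it resumes in a fixed state \emph{return}.

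Two registers hold the two halves of a finite tape with marked ends. A tape cell is $\alpha(E,E')$, where $E'$ is the rest of that half and $E$ is an arbitrary term carried by the cell. By transfers between the halves, the controller acts as a Turing machine on the symbols, without inspecting the carried terms. One part of the tape holds a string of commands. The other part is a table whose carried terms are called \emph{slots}. Marks in the tape symbols indicate the current command and the current slot.

The controller also has a \emph{ring} of registers $Z_1,Z_2,\ldots$. A \emph{bit} is a term $0(\nil,\nil)$ or $1(\nil,\nil)$, where $0$ and $1$ are controller symbols. The commands are as follows.
\begin{center}
\begin{tabular}{ll}
\cmd{left}, \cmd{right} & move the mark of the current slot;\\
\cmd{swap} & exchange the current slot with $Z_1$;\\
\cmd{rotate} & shift the contents of the ring cyclically;\\
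\cmd{cswap} & exchange $Z_2$ and $Z_3$ if the bit in $Z_1$ is $1$;\\
\cmd{clear} & change the bit in $Z_1$ to $0$;\\
\cmd{set} & change the bit in $Z_1$ from $0$ to $1$, and stop if it is already $1$;\\
\cmd{call} & enter the state \emph{call};\\
\cmd{refuel} & perform the exchange of registers described below.
\end{tabular}
\end{center}
The controller runs through the command string again and again, walking between the two marks when it needs to. One run through the string is a \emph{pass}. Each of \cmd{cswap}, \cmd{clear} and \cmd{set} opens its bit in one state reserved for that command, and the next state, if any, does not depend on the bit. Rotating the ring is a single operation, whatever the size of the ring. So the number $B$ of instructions is an absolute constant.

Each instruction $t$ has two further registers, $\Fuel_t$ and $\Waste_t$. The ring consists of the $2a$ ports, four \emph{service registers}, and $2B$ \emph{staging registers}. The command \cmd{refuel} exchanges all registers $\Fuel_t,\Waste_t$ with the staging registers. Finally, there are two spare registers and a register $\Scr$ that holds $\nil$ between instructions. The total number of registers is
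\[
4B+2a+9=4B+4\ell+15\leq K/\delta,\qquad\text{where }K=4B+55 .
\]
We assume $k\geq K/\delta$. Any registers left over hold $\nil$.

We will need to know exactly how often each instruction is executed. Call the slots and the ring registers \emph{places}. We store a Boolean value $x$ in a \emph{pair} of slots, holding the bits $x$ and $1-x$.

\begin{lemma}
\label{lem-macros}
Each of the following tasks can be performed by a sequence of commands, computable in polynomial time, for which the number of executions of each instruction does not depend on the stored data, provided the controller does not stop:
\begin{enumerate}
\item[(i)] permuting the places;
\item[(ii)] permuting the places outside a given pair if that pair has value $1$;
\item[(iii)] evaluating a Boolean circuit on pairs;
\item[(iv)] stopping if a given pair has value $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first four commands exchange any slot with any ring register, which gives (i).

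To exchange two places under the control of a pair, apply \cmd{cswap} to them with the first bit of the pair. Then apply \cmd{cswap} to two dummy slots with the second bit. One test sees $0$ and the other sees $1$, so the counts are fixed. Products of such exchanges give (ii).

To reset a pair to value $0$, clear both bits and set the second. To negate a pair, exchange its slots. To copy $x$ to $z$, reset $z$ and exchange its slots under the control of $x$. To compute $z=x\wedge y$, reset $z$, copy $y$ to $y'$, and exchange the pairs $z$ and $y'$ under the control of $x$. All these sequences have fixed counts, which gives (iii).

For (iv), copy the pair, and apply \cmd{set} and then \cmd{clear} to the first bit of the copy.
\end{proof}

\subsection{Simulating the controller}

We build three kinds of paths, called \emph{gadgets}. Fix a predicate $p_0$, and index the controller symbols by $\alpha=1,2,\ldots$.

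A configuration in a state $x$ other than \emph{call} is represented by a goal with predicate $p_0$ in the following order. Position $1$ holds the register that $x$ opens, and position $2$ holds $\Scr$. For each $\alpha$, positions $2\alpha+1$ and $2\alpha+2$ hold $\Fuel_{(x,\alpha)}$ and $\Waste_{(x,\alpha)}$. The other registers follow in some fixed order. Thus the state is recorded by the order of the arguments. For the state \emph{call}, we use $p_0$ and an order that begins with the first service register.

Let $\sigma_\alpha$ be a shape that does the following. It builds a cell from the arguments in positions $2$ and $2\alpha+2$, and stores it in the latter register. It stores the two children of the opened cell in $\Scr$ and in the opened register. It then moves the register in position $2\alpha+1$ to the front. Choose a $\Sigma$-clause of $p_0$ with shape $\sigma_\alpha$, and let $e_\alpha$ be the symbol it reads. The shapes are distinct and each head has at most one clause, so the symbols $e_\alpha$ are distinct. We represent the controller symbol $\alpha$ by $e_\alpha$.

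\medskip
\noindent\emph{Instruction gadgets.}
Let $t=(x,\alpha)$ be a defined instruction that writes $\beta$ and has next state $x'$. Its gadget has four parts:
\begin{enumerate}
\item the clause with head $(p_0,e_\alpha)$;
\item $\ell$ transfers from $\Fuel_t$ to $\Waste_t$;
\item a clause that opens a cell of $\Fuel_t$ and writes $e_\beta$;
\item $\ell$ transfers from $\Fuel_t$ to $\Waste_t$, ending at $p_0$ in the order for $x'$.
\end{enumerate}
The shape in part 3 completes the operation of $t$, using the two children saved in part 1. It leaves the rest of the fuel list in $\Fuel_t$, and puts the $\nil$ of the opened fuel cell into $\Scr$. A clause for part 3 exists by Lemma~\ref{lem-connect}(ii), and paths for parts 2 and 4 exist by Lemma~\ref{lem-connect}(i). If $t$ executes \cmd{refuel}, the exchange is made at the end of the last operation of part 4.

If $t$ is undefined, we keep $\nil$ in $\Fuel_t$. The derivation then ends after part 1.

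\medskip
\noindent\emph{Entry gadgets.}
For each predicate $p$, choose a path from $p_0$ to $p$ that makes $\ell$ transfers from the first service register to the second. It starts in the order for \emph{call} and ends in the standard order.

\medskip
\noindent\emph{Exit gadgets.}
For each predicate $p$, we build a path with the same four parts as an instruction gadget. It starts at $p$ in the standard order and uses the last two service registers for fuel and waste. For part 1 we take any $\Sigma$-clause of $p$ with the required shape, and we call the symbol it reads $e^p$. Part 3 rebuilds the opened cell in $\In_1$, again with symbol $e^p$. Part 4 ends at $p_0$ in the order for \emph{return}. We call $e^p(\nil,\nil)$ the \emph{end marker} of $p$.

\medskip
Every gadget $t$ removes a fixed word $y_t$ from its fuel list and puts a fixed word $z_t$ in front of its waste list. These are words over $\Sigma$, and $|y_t|=|z_t|$. As long as each fuel list begins with $y_t$ when it is needed, the derivation follows the controller.

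Consider a \cmd{call} in which the service registers hold fuel and waste lists for the entry and exit gadgets of $p$. Suppose each $\In_i$ holds $u_i^m\cdot E_i$, where the $u_i$ are the words removed by a reaction at $p$ and $E_1$ is the end marker of $p$. The derivation then follows the entry gadget, runs the reaction for exactly $m$ laps, meets the end marker, and follows the exit gadget. This includes the case $m=0$. \emph{The gadgets executed do not depend on $m$.}

\subsection{Replacing the fuel}

We can now prove the main result.

\begin{theorem}
\label{th-main}
There is an absolute constant $K$ such that, for fixed $0<\delta<1$ and $k\geq K/\delta$, the random program $P(n,k,\delta)$ w.h.p.\ has the following properties.
\begin{enumerate}
\item[(i)] For every predicate $p$, it is non-terminating for the moded query $p(\mathcal I_1,\ldots,\mathcal I_k)$.
\item[(ii)] The set of ground queries for which it terminates is PSPACE-complete under polynomial-time many-one reductions.
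\end{enumerate}
\end{theorem}

\begin{proof}
Goals keep their size, so simulation with a step counter decides termination in polynomial space. For hardness we use the following problem: given a circuit $C:\{0,1\}^r\to\{0,1\}^r$ and a word $x_0$, is there an $i\geq1$ such that $C^i(x_0)$ begins with $1$? It is PSPACE-hard, since $C$ can compute one step of a space-bounded machine and flag acceptance. We construct a ground query that terminates if and only if the answer is yes.

\medskip
\noindent\emph{Jobs and wires.}
There are finitely many gadgets, and each vector $[y_t]-[z_t]$ has weight $0$. Apply Theorem~\ref{th-convert} and clear denominators. We obtain an integer $J\geq1$ and, for each gadget $t$, a finite multiset $\mathcal R_t$ of reactions with total balance $J([y_t]-[z_t])$.

The \emph{jobs of type $t$} are the members of $\mathcal R_t$, together with $J$ \emph{gadget jobs} $t_0,\ldots,t_{J-1}$. Each gadget job has one input $y_t$ and one output $z_t$. Among the jobs of type $t$, every word occurs as often as an input as it does as an output. Match the outputs with equal inputs, and call the matched pairs \emph{wires}. So a wire has a type, a word, a producer and a consumer.

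The \emph{base} of a wire is the end marker of $p$ if the wire enters port $\In_1$ of a reaction at $p$. Otherwise its base is $\nil$. For a wire with type $t$, word $u$ and base $E$, we call the list $E$ \emph{empty} and the list $u^{m_t}\cdot E$ \emph{full}. The numbers $m_t$ will be chosen last. Each wire owns four lists, numbered modulo $4$. Each list has a home slot, which holds $\nil$ while the list is away.

\medskip
\noindent\emph{The command string.}
Pass number $eJ+j$, where $0\leq j<J$, belongs to \emph{epoch} $e$. In epoch $e$, each job is assigned list $e$ of each of its input wires, and list $e+2$ of each of its output wires. In pass $eJ+j$, gadget $t$ takes its fuel and waste lists from job $t_j$. A pass starts immediately after a \cmd{refuel}. At that moment, the registers $\Fuel_t,\Waste_t$ of the defined instructions hold the lists for this pass, and the staging registers hold those for the previous pass. The pass does the following.
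\begin{enumerate}
\item Send the lists in the staging registers home. Load the staging registers with the lists that the instruction gadgets need in the next pass.
\item For each reaction job in turn, say at predicate $p$, load its lists into the ports. Load the current lists of the entry and exit gadgets of $p$ into the service registers. Execute \cmd{call}, and send all these lists home.
\item Replace a stored word $x$ by $C(x)$, and stop if it begins with $1$.
\item Advance a pass counter modulo $4J$, return the slot mark to its initial position, and execute \cmd{refuel}.
\end{enumerate}
No list is assigned twice in one epoch, or in two consecutive epochs. So every list is at home when it is to be loaded.

The movements in steps 1 and 2 are permutations of the places that depend only on the pass number modulo $4J$. We store the counter in $4J$ pairs, exactly one of which has value $1$, and advance it by permuting the pairs. By Lemma~\ref{lem-macros}, one command string performs all passes, and each gadget is executed equally often in every complete pass.

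Neither the command string nor these counts depend on the lengths of the lists. We may therefore define
\[
m_t=\text{the number of executions of gadget $t$ in one complete pass.}
\]

\medskip
\noindent\emph{The invariant.}
The query represents the start of pass $0$, with $x=x_0$. Lists $0$ and $1$ of every wire are full, and lists $2$ and $3$ are empty. The staging registers hold the lists assigned to pass $4J-1$. We claim that at the start of each epoch $e$ that is reached, lists $e$ and $e+1$ of every wire are full, and lists $e+2$ and $e+3$ are empty.

Suppose this holds for $e$. In the first pass of the epoch, each reaction job of type $t$ finds full input lists and empty output lists. It runs for $m_t$ laps, which empties the former and fills the latter. In the other passes of the epoch it finds the end marker at once, and runs for no laps. The lists of a gadget job $t_j$ are used in pass $eJ+j$. Its input list starts as $y_t^{m_t}\cdot\nil$, and $t$ is executed exactly $m_t$ times. So the fuel lasts for the whole pass, the input list ends empty, and the output list ends full. Hence the epoch empties list $e$ and fills list $e+2$ of every wire, and it leaves the other two unchanged. This proves the claim.

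It follows that the derivation simulates the controller until step 3 stops it, and forever if that never happens. So the query terminates exactly when the answer is yes.

The gadgets, jobs and wires depend only on $P$. The command string and the table have size polynomial in the size of $C$, and so does the duration of a pass. The numbers $m_t$ are found by simulating one pass of the controller, with calls skipped and the stop test applied to $0$. So the query is computable in polynomial time. This proves (ii).

For (i), take an instance with answer no, which gives a non-terminating query with predicate $p_0$. By Lemma~\ref{lem-connect}(i), some path from $p$ to $p_0$ makes $\ell$ transfers between the two spare registers and ends in the order of that query. Put the word that this path reads into the first spare register. The result is a non-terminating ground query with predicate $p$.
\end{proof}

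The estimate in the introduction fails because it charges for every step, whereas a derivation pays only for the first use of each clause. Theorem~\ref{th-small} shows that reusing clauses cannot sustain a derivation until polynomially many of them take part. Theorem~\ref{th-main} shows that, for large arity, it then can.

\section{Related Work}
\label{related}

Loop checks were studied systematically by Bol, Apt and Klop \cite{BAK91}. The predictor of Shen, De Schreye and Voets \cite{SDV09} is the starting point of this paper. Its authors give a hand-made program on which every small repetition number fails. Payet and Mesnard \cite{PM06} prove non-termination by finding loops in binary unfoldings, and Payet \cite{Pa25} uses patterns to reach some non-looping derivations. Theorem~\ref{th-small} limits all such methods in our model: any argument that exhibits an infinite derivation for a ground query has to involve $\Omega(n^{1-\delta})$ different clauses.

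Typical termination behavior has been studied for other models of computation. Hamkins and Miasnikov \cite{HM06} showed that almost every Turing machine with a one-way tape falls off the tape before it repeats a state. David et al.\ \cite{DGK13} showed that, for a size measure in which variables cost nothing, almost all $\lambda$-terms are strongly normalizing. Bienvenu, Desfontaines and Shen \cite{BDS16} study the limits of approximate halting algorithms for optimal machines. There, each fixed algorithm is simulated by a constant fraction of all programs, and this is the source of the hard instances. Our model has no such feature, since w.h.p.\ all subprograms of bounded size terminate.

The closest question was asked by McGoff and Pavlov \cite{MP16} for random $\mathbb Z^d$-shifts of finite type. Emptiness is undecidable for $d>1$, yet they prove that its limiting probability is the one predicted by small periodic orbits. Theorems~\ref{th-small} and~\ref{th-main} show that the corresponding principle is false for rearranging programs of large arity. The situation is closer to that of random propositional formulas, which can be unsatisfiable although all small subformulas are satisfiable \cite{CS88}. The counting argument of Theorem~\ref{th-small}(i) is of the kind used there.

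Several ingredients of the construction come from elsewhere. That a random network of reactions can sustain itself collectively is Kauffman's idea of an autocatalytic set \cite{Ka86}. Lemma~\ref{lem-letters} is a sparse relative of Wendel's theorem on the cone spanned by symmetric random vectors \cite{We62}. Controlled exchanges and the storage of a bit together with its complement are familiar from conservative logic \cite{FT82}. What has to be added is the routing. A chemical model lets any molecules meet, whereas a deterministic program must bring its lists together itself and pay for this from the products of the same reactions. We know of no earlier result that does this for random programs.

\section{Conclusion and Future Work}
\label{concl}

For random rearranging programs of large fixed arity $k$, we have located the loss of termination at $n^{1+\Theta(1/k)}$ clauses. Below this range, all ground queries terminate in linear time. Above it, and for every exponent below $2$, ground termination is PSPACE-complete, although all small queries and all small subprograms terminate. So the success of shallow loop checks on benchmarks cannot be explained by a general principle that non-termination without short loops is rare.

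Our results have several limitations. The constant $K$ is large, and we do not determine what happens for $1/(8k+24)\leq\delta<K/k$. The number of function symbols grows with $n$, and the case of a fixed set of function symbols is not covered. Corollary~\ref{cor-lp} bounds the depth that the algorithm of \cite{SDV09} must reach, but it does not say which answer the algorithm gives for a small repetition number when it is allowed unlimited time. Finally, the construction stores lists inside other terms, so that they can be moved without being read. It would be interesting to know whether the same phenomenon occurs for programs whose arguments are flat lists.

\end{document}
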